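\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{{\bf E}}
\newcommand{\Var}{{\bf Var}\,}
\newcommand{\cov}{{\bf cov}}
\newcommand{\ii}{{\rm i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{{\cal S}}
\newcommand{\cI}{{\cal I}}
\begin{document}
\title{Adaptive estimation and an efficient empirical bridge for a regression
against order statistics with mixing noise of bounded Fisher information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a linear regression against the order statistics of a sample with
finite variance. The noise is stationary, its $\beta$-mixing coefficients are
$O(k^{-1-\gamma})$ for some $\gamma>0$, and its Fisher information matrices
have bounded norms. Nothing else is known about its law. We construct an
estimator of the slope and an empirical bridge that are asymptotically
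efficient even among procedures that know this law. The result covers
stationary Markov-modulated noise with an unknown finite chain and unknown
regime densities of finite Fisher information. For centered regimes with
finite variances, least squares is efficient only if this noise is i.i.d.\
normal.
\end{abstract}

\section{Introduction and main results}

MacNeill (1978) found the limits of partial sums of least squares residuals
for smooth trends, and Stute (1997) based a general theory of model checks on
such sums. Kovalevskii and Shatalin (2014) treated a regression against order
statistics in which a hidden Markov chain switches the law of the noise. They
showed that the switching leaves no trace in the limit of the normalized sums,
the empirical bridge. Kovalevskii (2019) and Chebunin and Kovalevskii (2020)
studied the bridge for several regressors and several orderings. So least
squares remains valid under switching, but it makes no use of the regimes. We
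ask how well the slope can be estimated and linearity tested, and whether the
optimum can be reached without knowing the noise.

This is the problem of adaptation posed by Stein (1956). For i.i.d.\ noise it
was solved by Stone (1975) for symmetric location and by Bickel (1982) for
regression. For dependent noise, Hannan (1963) adapted to an unknown spectrum,
which yields the accuracy of the best {\it linear} estimator. Kreiss (1987),
Steigerwald (1992), Linton (1993), Drost et al.\ (1997) and Robinson (2005)
adapted to the density of i.i.d.\ innovations that drive a model of specified
form. For hidden Markov models, Bickel and Ritov (1996) proved local
asymptotic normality in smooth parametric families, and Moss and Rousseau
(2022) estimated the transition matrix efficiently when the regime densities
are unknown. Here we specify no model for the dependence: the nuisance
parameter is the whole law of the noise process. We know of no earlier
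adaptation theorem of this kind, even for Markov-modulated noise.

The model is built from two independent families of random variables:

1) $\eps=\{\eps_i\}_{i\in\mathbb Z}$, a strictly stationary real sequence;

2) $\{\xi_i\}_{i\ge1}$, i.i.d.\ with distribution function $F$ and
$0<\Var\xi_1<\infty$.

With $X_i=\xi_{i:n}$ the order statistics of $\xi_1,\dots,\xi_n$, we observe
\[
Y_i=a+bX_i+\eps_i,\qquad i=1,\dots,n.
\]
All statements about this model are conditional on $\{\xi_i\}$ and hold for
almost every such sequence.

Let $\cS$ be the class of smooth real functions of finitely many coordinates
of $y\in\mathbb R^{\mathbb Z}$ that are bounded together with each derivative.
For $\psi\in\cS$ put $\psi_i(y)=\psi((y_{i+h})_{h\in\mathbb Z})$. Let
$\partial_h$ be the derivative in $y_h$, and $\partial_z=\sum_hz_h\partial_h$
for a vector $z$. Functions are evaluated at $\eps$ unless another argument is
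shown, and $\psi^0=\psi-\E\psi$. Let $\beta(k)$ be the largest difference, over
measurable sets, between the joint law of $(\eps_i)_{i\le0}$ and
$(\eps_i)_{i\ge k}$ and the product of their laws. We use two conditions.

\medskip
(C1) $\beta(k)=O(k^{-1-\gamma})$ for some $\gamma\in(0,1)$.

(C2) There is $J<\infty$ such that $\sum_h(\E\partial_h\psi)^2\le J\,\Var\psi$
for all $\psi\in\cS$.
\medskip

No moments of the noise are assumed. Condition (C2) says that the Fisher
information matrices for translations of $(\eps_1,\dots,\eps_n)$ have norms at
most $J$. It holds if $\E\partial_z\psi=\E\psi\Lambda_z$ with
$\E\Lambda_z=0$ and $\E\Lambda_z^2\le J|z|^2$. Integration by parts gives such
a $\Lambda_z$, as a sum of orthogonal terms, in the following cases: noise that
is conditionally independent given a hidden stationary process, with
conditional densities of finite mean Fisher information; invertible ARMA noise
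with i.i.d.\ innovations of finite Fisher information; and Markov noise of
finite order whose stationary and transition densities are positive and $C^1$,
with square integrable logarithmic gradients.

Define the {\it information spectrum} $I(\omega)$ of the noise by
\[
Q_\psi(\omega)=\sum_{h\in\mathbb Z}
\bigl(2\,\E\partial_h\psi-\cov(\psi_0,\psi_h)\bigr)\cos h\omega,
\qquad I(\omega)=\sup_{\psi\in\cS}Q_\psi(\omega),
\]
and put $I=I(0)$. This is modelled on the variational formula of Huber (1964)
for the Fisher information of one variable.

We define the estimator for $Y_i=a+b^Tx_i+\eps_i$ with any regressors
$x_i\in\mathbb R^p$; the model above has $p=1$ and $x_i=X_i$. Put
\begin{gather*}
S=\sum_{i=1}^n(x_i-\overline x)(x_i-\overline x)^T,\qquad
c_i=S^{-1/2}(x_i-\overline x),\qquad R_n(h)=\sum_ic_ic_{i+h}^T,\\
\kappa=\max_i|c_i|,\qquad m=\lceil\log(1/\kappa)\rceil,
\end{gather*}
where $c_i=0$ outside $1,\dots,n$. Consider all functions $\cos(t\cdot y)$ and
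$\sin(t\cdot y)$ with finitely supported rational $t$. Fix a list
$\phi^1,\phi^2,\dots$ of them, with repetitions allowed, in which the frequency
of $\phi^j$ is supported in $[-j,j]$ and satisfies $\sum|t_h|\le j$. Let
$\Phi=(\phi^1,\dots,\phi^m)^T$.

Let $(\widetilde a,\widetilde b)$ minimize $\sum\log\cosh(Y_i-a-b^Tx_i)$, and
let $\widetilde\eps_i$ be the residuals of this fit. For $m<i\le n-m$ let
$\widehat\Phi_i$ be $\Phi_i(\widetilde\eps)$ minus its average over these $i$.
For other $i$ put $\widehat\Phi_i=0$. With $\otimes$ the Kronecker product, set
\begin{gather*}
\widehat\Sigma=\sum_{|h|\le n^{1/4}}R_n(h)\otimes
\frac1n\sum_i\widehat\Phi_i\widehat\Phi_{i+h}^T,\qquad
\widehat D=\sum_{|h|\le m}R_n(h)\otimes
\frac1n\sum_{i=m+1}^{n-m}(\partial_h\Phi)_i(\widetilde\eps),\\
\widehat A=(\widehat\Sigma+m^{-1}{\rm Id})^{-1}\widehat D,\qquad
\widehat I=\widehat A^T\widehat D,\\
b^*_n=\widetilde b+S^{-1/2}\widehat I^{-1}\widehat A^T
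\sum_ic_i\otimes\widehat\Phi_i.
\end{gather*}
This is a one-step moment estimator in the sense of Hansen (1982). A growing
number of moments was used for i.i.d.\ noise by Newey (1988), and trigonometric
functions of blocks were used for parametric time series by Feuerverger (1990).

For $p=1$ put $\widehat s_i=\widehat A^T\widehat\Phi_i$. The {\it efficient
empirical bridge} $Z_n^*$ is the polygon with nodes
\[
\Bigl(\frac kn,\ \frac1{\sqrt{n\widehat I}}\sum_{i=1}^k
\Bigl(\widehat s_i-c_i\sum_{j=1}^nc_j\widehat s_j\Bigr)\Bigr),
\qquad k=0,\dots,n.
\]
It accumulates the residuals of the regression of $\widehat s_i$ against
$X_i$. If $\widehat I$ is undefined or not positive definite, put
$b_n^*=\widetilde b$ and $Z_n^*=0$.

Let $GL_F^0(t)=\int_0^t(F^{-1}(s)-\E\xi_1)\,ds$ be the centered general Lorenz
curve. The limit process of Kovalevskii and Shatalin (2014) is the centered
Gaussian process $Z_F^0$ with covariance
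\[
\min\{t,s\}-ts-GL_F^0(t)GL_F^0(s)/\Var\xi_1 .
\]

\begin{theorem}
Assume {\rm(C1)}. Then $0<I\le\infty$, $\widehat I\to I$ in probability, and
\[
\sqrt n\,(b_n^*-b)\Longrightarrow N\bigl(0,\ 1/(I\,\Var\xi_1)\bigr),
\]
the limit being zero if $I=\infty$. If $I<\infty$, then
$Z_n^*\Longrightarrow Z_F^0$ in $C[0,1]$.
\end{theorem}

We say that vectors $z=z^{(n)}\in\mathbb R^n$ have {\it profile} $g$ if
$\sqrt n\,z_{\lceil nt\rceil}\to g(t)$ in $L^2[0,1]$. For example, if
$\E r(\xi_1)^2<\infty$, then $z_i=r(X_i)/\sqrt n$ has profile $r\circ F^{-1}$
almost surely. (This is clear for bounded continuous $r$, and follows in general
by approximation and the law of large numbers.) In particular, $c$ has profile
$g_F=(F^{-1}-\E\xi_1)/\sqrt{\Var\xi_1}$. Let $g^\perp$ be the part of $g$
orthogonal to $1$ and $g_F$. Let $P_z$ be the law of
$(\eps_i+z_i)_{i=1}^n$, and let $L(z)$ be the density of its absolutely
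continuous part with respect to $P_0$. Let $W$ be a standard Wiener process.

The next theorem is the main result. It says that knowing the law of the noise
would improve neither $b_n^*$ nor $Z_n^*$.

\begin{theorem}
Assume {\rm(C1)} and {\rm(C2)}. Then $I\le J$, and the following hold.

{\rm(a)} If $z$ has profile $g$, then under $P_0$, jointly for any finite number
of such sequences,
\[
\log L(z)\Longrightarrow\sqrt I\int_0^1g\,dW-\frac I2\int_0^1g^2\,dt .
\]

{\rm(b)} Let $\lambda$ be bounded, continuous, even, and nondecreasing on
$[0,\infty)$. For any estimators $\check b_n$, which may depend on the law of
the noise,
\[
\lim_{K\to\infty}\liminf_{n\to\infty}
\sup_{|a'-a|+|b'-b|\le K/\sqrt n}\E_{a',b'}\lambda(\sqrt n(\check b_n-b'))
\ge\E\lambda\Bigl(\frac{W(1)}{\sqrt{I\,\Var\xi_1}}\Bigr).
\]
Equality holds for $b_n^*$.

{\rm(c)} If $Y_i=a+bX_i+z_i+\eps_i$ and $z$ has profile $g$, then
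\[
Z_n^*\Longrightarrow Z_F^0+\sqrt I\int_0^{\,\cdot}g^\perp(s)\,ds .
\]
Take any tests, possibly depending on the law of the noise, that do not change
when $a'+b'X_i$ is added to $Y_i$. If their powers converge for every profile,
then the limit is the power function of a randomized test based on this limit
process alone.
\end{theorem}

The same estimator is efficient for other designs. Let $p$ be fixed, and assume
conditions of the type introduced by Grenander (1954): $\kappa\to0$, and
$R_n(h)\to R(h)$ for every $h$. For $u\in\mathbb R^p$ let $\mu^u$ be the
symmetric measure on the circle with Fourier coefficients $u^TR(h)u$. Define a
symmetric matrix $\cI$ by $u^T\cI u=\int I(\omega)\,\mu^u(d\omega)$.

\begin{theorem}
Assume {\rm(C1)}, {\rm(C2)}, these design conditions, and one of the following:

{\rm(i)} each of the $p$ coordinates of $(c_i)$ has a profile;

{\rm(ii)} the regressors form a stationary ergodic sequence, independent of the
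noise, with a nonsingular covariance matrix and a spectral density;

{\rm(iii)} the function $I(\omega)$ is continuous.

\noindent Then, for every $u\ne0$, the family of shifts $(\theta c_i^Tu)_i$,
$\theta\in\mathbb R$, is locally asymptotically normal with information
$u^T\cI u$. Moreover, $\widehat I\to\cI$ in probability and
$S^{1/2}(b_n^*-b)\Longrightarrow N(0,\cI^{-1})$.
\end{theorem}

Case (i) includes polynomial trends. Finally we return to Markov-modulated noise
$\eps_i=\eps_i^{V_i}$. Here $\{V_i\}$ is a stationary irreducible aperiodic
chain on $\{1,\dots,M\}$ with marginal law $\{\pi_v\}$. The variables
$\eps_i^v$ are independent of each other and of the chain. Their laws depend
only on $v$ and have mean $0$ and variance $\sigma_v^2$, with
$0<\sigma^2=\sum\pi_v\sigma_v^2<\infty$.

\begin{theorem}
This noise satisfies {\rm(C1)}, and the following hold.

{\rm(a)} $I\ge1/\sigma^2$, with equality if and only if the $\eps_i$ are i.i.d.\
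normal. If $\sigma_v=0$ for some $v$, then $I=\infty$.

{\rm(b)} If each $\eps_1^v$ has a density $q_v$ with finite Fisher information
$J_v$, then {\rm(C2)} holds with $J=\sum\pi_vJ_v$.

{\rm(c)} Suppose, in addition, that all transition probabilities are positive or
that all $q_v$ are even. Then $I(\omega)$ is continuous, and
\[
I(\omega)=\sum_h\cov(s_0,s_h)\cos h\omega,\qquad
s_i=-\E\bigl((q_{V_i}'/q_{V_i})(\eps_i)\,\big|\,\eps\bigr).
\]
\end{theorem}

For this noise the least squares slope has asymptotic variance
$\sigma^2/\Var\xi_1$, and the least squares bridge acquires the drift
$\sigma^{-1}\int_0^tg^\perp$ under local alternatives. So, in case (b), both
have efficiency $1/(\sigma^2I)$. The new procedures recover this loss without
estimating $M$, the chain or the regime densities.

Condition (C2) cannot be replaced by $I<\infty$ in Theorem 2. Let
$\eps_i=\eta_i+\eta_{i-1}$ with i.i.d.\ standard normal $\eta_i$. By Gaussian
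integration by parts, $1/4-Q_\psi(0)$ is the long-run variance of
$\psi_i-\eta_i/2$, so $I\le1/4$. The information for a shift along $c$ is
$\min\{|y|^2:y_i+y_{i-1}=c_i,\ 1\le i\le n\}$. If $F$ is concentrated at two
points, then $y_i-c_i/2$ is an alternating sequence whose signed amplitude jumps
by half the jump of $c$. The minimum then tends to $1/4+1/4$, and generalized
least squares beats the bound in Theorem 2(b).

All limits are for a fixed law of the noise; we claim no rates and no uniformity
in that law. Below, $C$ and $K$ denote constants that may change from line to
line, and the norm of a signed measure is its total variation.

\section{Proof of Theorem 1}

There are five steps. We first collect properties of $I(\omega)$, and then
expand the estimator for an arbitrary design with $\kappa\to0$. The third step
uses the ordering of the regressors. The fourth gives an invariance principle for
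the scores, and the last one treats the bridge.

\medskip
{\bf Step 1.} For $\psi\in\cS$ put
\[
d_\psi(\omega)=\sum_he^{-\ii h\omega}\E\partial_h\psi,\qquad
f_\psi(\omega)=\sum_he^{\ii h\omega}\cov(\psi_h,\psi_0)\ge0,
\]
so that $Q_\psi=2\,{\rm Re}\,d_\psi-f_\psi$. Two variables that are bounded by
$1$ and depend on blocks of noise at distance $k$ have covariance at most
$4\beta(k)$ in absolute value. Hence $Q_\psi$ is continuous and $I(\omega)$ is
lower semicontinuous. Also, if $\psi$ depends on $l$ consecutive coordinates,
\begin{equation}\label{var}
\Var\sum_iz_i\psi_i\le Cl\|\psi\|_\infty^2|z|^2 .
\end{equation}
For finitely supported $z$ let
$\mu_z(d\omega)=|\sum z_je^{\ii j\omega}|^2d\omega/2\pi$. Its Fourier
coefficients are $\sum_iz_iz_{i+h}$, so
\begin{equation}\label{spec}
\E\,\partial_z\sum_iz_i\psi_i=\int{\rm Re}\,d_\psi\,d\mu_z,\qquad
\Var\sum_iz_i\psi_i=\int f_\psi\,d\mu_z .
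\end{equation}
If $z$ has profile $g$, then $\max|z_i|\to0$ by uniform integrability. By
continuity of translations in $L^2$, the measure $\mu_z$ then converges weakly to
the mass $\|g\|_2^2$ at zero.

Call a finite linear combination of the $\phi^j$ a {\it polynomial}. Cutting off
$\psi\in\cS$, extending periodically and taking Fej\'er sums, we obtain
polynomials in the same coordinates that converge to $\psi$ boundedly and
pointwise, together with their gradients. By dominated convergence, polynomials
suffice in the definition of $I(\omega)$. For $\psi=s\sin(ty_0)$, with first a
rational $t>0$ and then $s>0$ chosen small, we have
$\inf_\omega Q_\psi(\omega)>0$. In particular $I>0$.

We claim that, for any finite symmetric measure $\mu$ on the circle,
\begin{equation}\label{sup}
\sup_{\psi\ {\rm polynomial}}\int Q_\psi\,d\mu=\int I(\omega)\,\mu(d\omega).
\end{equation}
Only ``$\ge$'' needs proof. Fix $m$, and let $d(\omega)$ and $f(\omega)$ be the
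vector and the Hermitian matrix defined as above for $\Phi$. The polynomial
$\psi=\sum_lw_l^T\Phi_l$ has $Q_\psi=2\,{\rm Re}\,w^*d-w^*fw$, where
$w(\omega)=\sum_lw_le^{\ii l\omega}$. Such functions $w$, with real $w_l$,
approximate $(f+m^{-1}{\rm Id})^{-1}d$ uniformly. So the supremum is at least the
integral of
\[
d^*(f+m^{-1}{\rm Id})^{-1}d=\max_{w\in\mathbb C^m}
\{2\,{\rm Re}\,w^*d-w^*fw-|w|^2/m\}.
\]
This is nonnegative and nondecreasing in $m$, with limit at least $I(\omega)$.
Monotone convergence gives (\ref{sup}).

Suppose that $I_\mu=\int I(\omega)\,\mu(d\omega)$ is finite. Call polynomials
$\psi^k$ {\it maximizing} for $\mu$ if
$\delta_k=I_\mu-\int Q_{\psi^k}d\mu\to0$. Put
$d_k=\int{\rm Re}\,d_{\psi^k}d\mu$ and $f_k=\int f_{\psi^k}d\mu$. Since
$2sd_k-s^2f_k\le I_\mu$ for all real $s$, we have $d_k^2\le f_kI_\mu$. Therefore
$(\sqrt{f_k}-\sqrt{I_\mu})^2\le\delta_k$, and
\begin{equation}\label{df}
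f_k\to I_\mu,\qquad d_k\to I_\mu .
\end{equation}

{\bf Step 2.} In this step $p$ is arbitrary, and we assume only $\kappa\to0$
about the design. Call a quantity {\it negligible} if it is
$O_{\bf P}(m^K\kappa^\alpha)$ for some $K$ and $\alpha>0$. It then tends to zero
in probability, even after multiplication by a power of $m$. Note that
$n^{-1/2}\le\kappa$.

Moving a constant from the noise to $a$ changes neither the data nor
$I(\omega)$, so we may assume that $\E\tanh\eps_0=0$. The residuals of any fit
have the form $\eps_i+e_i$ with $e_i=u_0/\sqrt n+c_i^Tv$. By Taylor's formula and
(\ref{var}), uniformly for bounded $(u_0,v)$,
\[
\sum_i\log\frac{\cosh(\eps_i+e_i)}{\cosh\eps_i}
=\sum_ie_i\tanh\eps_i+\frac{u_0^2+|v|^2}2\,\E\cosh^{-2}\eps_0+o_{\bf P}(1).
\]
The left side is convex in $(u_0,v)$, and the linear term has coefficients
$O_{\bf P}(1)$. Hence the minimizer is $O_{\bf P}(1)$. From now on $(u_0,v)$
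denotes this minimizer, so $\widetilde\eps_i=\eps_i+e_i$ and
$v=S^{1/2}(b-\widetilde b)$.

Let $U=\sum_ic_i\otimes\Phi_i^0$, and put
\begin{gather*}
\Sigma=\E UU^T=\sum_hR_n(h)\otimes\E\Phi_0^0(\Phi_h^0)^T,\qquad
D=\sum_hR_n(h)\otimes\E\partial_h\Phi,\\
A=(\Sigma+m^{-1}{\rm Id})^{-1}D,\qquad I_n=A^TD.
\end{gather*}
For $u\in\mathbb R^p$,
\begin{equation}\label{max}
u^TI_nu=\max_w\{2w^TDu-w^T\Sigma w-|w|^2/m\}.
\end{equation}
A fixed polynomial $\psi$ equals $w_\psi^T\Phi$ for large $n$, with $|w_\psi|$
not depending on $n$. Take $w=u\otimes w_\psi$ and use (\ref{spec}). We get
\begin{equation}\label{low}
u^TI_nu\ge\int Q_\psi\,d\mu_z-|u|^2|w_\psi|^2/m,\qquad z_i=c_i^Tu .
\end{equation}
With $\psi=s\sin(ty_0)$ this shows that $I_n^{-1}$ is bounded for large $n$.

The difference $\widehat\Sigma-\Sigma$ is negligible. Indeed,
$\|R_n(h)\|\le1$, and the lags $|h|>n^{1/4}$ contribute $O(m^Kn^{-\gamma/4})$.
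Replacing $\widetilde\eps$ by $\eps$, and the sample centering by the true one,
changes each sample covariance by $O_{\bf P}(m^Kn^{-1/2})$, uniformly in $h$.
After this, each has bias $O(m^Kn^{-3/4})$ and, by (\ref{var}), standard
deviation $O(m^Kn^{-3/8})$. There are $O(n^{1/4})$ lags. In the same way
$\widehat D-D$ is negligible. Since $\|(\Sigma+m^{-1}{\rm Id})^{-1}\|\le m$, so
are $\widehat A-A$ and $\widehat I-I_n$.

Next, by Taylor's formula,
\begin{equation}\label{taylor}
\Phi_i(\widetilde\eps)=\Phi_i+\sum_{|h|\le m}e_{i+h}(\partial_h\Phi)_i
+O\Bigl(m^K\sum_{|h|\le m}e_{i+h}^2\Bigr).
\end{equation}
We have $\sum c_i\otimes\widehat\Phi_i=
\sum_{m<i\le n-m}(c_i-\overline c)\otimes\Phi_i(\widetilde\eps)$, where
$\overline c=O(m\kappa/n)$ is the average of these $c_i$. Substitute
(\ref{taylor}). The remainder contributes $O_{\bf P}(m^K\kappa)$. The weights sum
to zero, so the term with $u_0$ is $O_{\bf P}(m^Kn^{-1/2})$ by (\ref{var}). The
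coefficient of $v$ is $D+O_{\bf P}(m^K\kappa)$, again by (\ref{var}). Thus
\begin{equation}\label{lin}
\sum_ic_i\otimes\widehat\Phi_i-U-Dv\quad\mbox{is negligible}.
\end{equation}
Consequently,
\begin{equation}\label{est}
S^{1/2}(b_n^*-b)=I_n^{-1}A^TU+o_{\bf P}(1).
\end{equation}
The main term is centered. Its covariance matrix is at most $I_n^{-1}$, because
$A^T\Sigma A\le I_n$.

\medskip
{\bf Step 3.} Now let $x_i=X_i$. Since $c$ has a profile of norm one,
(\ref{low}) gives $\liminf I_n\ge I$. Also $S/n\to\Var\xi_1$. If $I=\infty$, the
theorem follows from (\ref{est}). Assume from now on that $I<\infty$.

The sequence $c_1,\dots,c_n$ is monotone, so $\sum_{i\in\mathbb Z}
|c_{i+1}-c_i|\le4\kappa$, and
\[
0\le1-R_n(h)=\frac12\sum_i(c_{i+h}-c_i)^2\le\min\{2,\,4|h|\kappa^2\}.
\]
By (C1), replacing all $R_n(h)$ by $1$ changes $\Sigma$ and $D$ by
$O(m^K\kappa^{2\gamma})$, and hence changes $I_n$ negligibly. After this
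replacement, the right side of (\ref{max}) with $u=1$ is
$\max_w\{Q_{w^T\Phi}(0)-|w|^2/m\}\le I$. Therefore $I_n\to I$, and
$\widehat I\to I$ in probability.

Let $\psi^k$ be maximizing for the unit mass at zero, and write $w=w_{\psi^k}$.
As $n\to\infty$,
\begin{equation}\label{close}
(A-w)^T\Sigma(A-w)\le I_n-2w^TD+w^T\Sigma w+|w|^2/m\to\delta_k .
\end{equation}

{\bf Step 4.} Put $W_n(t)=(nI)^{-1/2}\sum_{i=1}^{[nt]}A^T\Phi_i^0$. We show that
\begin{equation}\label{inv}
\bigl(W_n,\ A^TU/\sqrt I\bigr)\Longrightarrow
\Bigl(W,\ \int_0^1g_F\,dW\Bigr).
\end{equation}
A bounded stationary sequence with summable mixing coefficients satisfies the
invariance principle (Doukhan et al., 1994). Hence, for fixed $k$,
$n^{-1/2}\sum_{i=1}^{[nt]}(\psi^k_i)^0\Longrightarrow\sqrt{f_k}\,W(t)$. Jointly
with this,
\begin{equation}\label{joint}
\sum_iz_i(\psi^k_i)^0\Longrightarrow\sqrt{f_k}\int_0^1g\,dW
\end{equation}
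for any $z$ with profile $g$: approximate $g$ by step functions and use
(\ref{var}). In view of (\ref{df}) and (\ref{close}), it remains to bound the
partial sums of $\zeta_i=(A-w)^T\Phi_i^0$.

Cut $1,\dots,n$ into blocks of length $l=[n^\alpha]$, where
$1/(2+\gamma)<\alpha<1/2$. Sums over parts of a block are
$O(m^Kl)=o(\sqrt n)$. By (C1) and Step 3, the sum over a block has variance
$l\{(A-w)^T\Sigma(A-w)+o(1)\}\le l(\delta_k+o(1))$. The joint law of the sums
over odd blocks is within $C(n/l)\beta(l-2m)\to0$ of the product of their laws,
and the same holds for even blocks. Kolmogorov's inequality gives
\begin{equation}\label{kolm}
\limsup_{n\to\infty}{\bf P}\Bigl\{\max_{j\le n}\Bigl|\sum_{i=1}^j\zeta_i\Bigr|
>\eta\sqrt n\Bigr\}\le C\delta_k/\eta^2 .
\end{equation}
Letting $k\to\infty$ proves (\ref{inv}). Together with (\ref{est}), this gives
the limit law of $b_n^*$.

\medskip
{\bf Step 5.} Put $G_n(t)=n^{-1/2}\sum_{i=1}^{[nt]}c_i$. It converges uniformly
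to $GL_F^0(t)/\sqrt{\Var\xi_1}$. Sum (\ref{taylor}) over $m<i\le j$ and divide by
$\sqrt n$. In the coefficients of $u_0$ and $v$, replace $(\partial_h\Phi)_i$ by
its mean. For each $j$ the error has standard deviation $O(m^Kn^{-1/2})$, and it
changes by $O(m^Kn^{-1/4})$ when $j$ changes by at most $\sqrt n$. So its maximum
over $j$ is $O_{\bf P}(m^Kn^{-1/4})$. The term with $u_0$ is now removed by the
centering in $\widehat\Phi_i$. By Step 3, $\sum_h\E\partial_h\Phi-D$ is
negligible. Therefore, up to an error that is negligible uniformly in $t$,
\[
\frac1{\sqrt n}\sum_{i=1}^{[nt]}\widehat\Phi_i=
\frac1{\sqrt n}\Bigl(\sum_{i=1}^{[nt]}\Phi_i^0-t\sum_{i=1}^n\Phi_i^0\Bigr)
+G_n(t)Dv .
\]
Subtract $G_n(t)\sum c_i\widehat\Phi_i$ and use (\ref{lin}). The terms with $v$
cancel, and
\begin{equation}\label{bridge}
Z_n^*(t)=W_n(t)-tW_n(1)-G_n(t)A^TU/\sqrt I+o_{\bf P}(1)
\end{equation}
uniformly in $t$. By (\ref{inv}), the limit at $t$ is the Wiener integral of
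$({\bf 1}_{[0,t]})^\perp$. This process has the covariance of $Z_F^0$, and
Theorem 1 is proved.

\section{Proof of Theorem 2}

We have no formula for the likelihood. The first step therefore derives its
expansion from an information inequality that is nearly attained. The second step
checks this inequality for a constant shift. In the third and fourth steps we
show that the likelihood ratios of adjacent stretches of data multiply. The fifth
step passes to arbitrary profiles.

First note two consequences of (C2). We have
$2\E\partial_z\varphi-\Var\varphi\le J|z|^2$ for $\varphi\in\cS$, so
$\int Q_\psi d\mu_z\le J|z|^2$ by (\ref{spec}). Take unit vectors $z$
proportional to $(\cos j\omega)_{j=1}^n$ and let $n\to\infty$. This gives
\begin{equation}\label{bdd}
I(\omega)\le J\quad\mbox{for all }\omega .
\end{equation}
Further, $|\frac d{d\theta}\E\varphi(\eps+\theta z)|\le
\sqrt J|z|\,\|\varphi\|_\infty$. The class $\cS$ determines total variation, so
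\begin{equation}\label{tv}
\|P_z-P_{z'}\|\le\sqrt J\,|z-z'| .
\end{equation}
The same bound holds for finitely supported shifts of the whole sequence $\eps$.

\medskip
{\bf Step 1.} Let $z\in\mathbb R^n$ satisfy $|z|=1$, $\max|z_i|\to0$ and
$\mu_z\Longrightarrow\mu$, with $I_\mu<\infty$. Suppose that there are
$\eta_n\to0$ such that
\begin{equation}\label{info}
2\E\partial_z\varphi-\Var\varphi\le I_\mu+\eta_n(1+\|\varphi\|_\infty^2)
\end{equation}
for every $\varphi\in\cS$ that depends only on $y_1,\dots,y_n$. Let $\psi^k$ be
maximizing for $\mu$. We prove that, for every real $\theta$,
\begin{equation}\label{lan}
\log L(\theta z)\approx\theta\sum_iz_i(\psi_i^k)^0-\theta^2I_\mu/2 .
\end{equation}
Here $\approx$ means that the difference $\Delta_{n,k}$ of the two sides
satisfies $\lim_k\limsup_n{\bf P}\{|\Delta_{n,k}|>\eta\}=0$ for every $\eta>0$.

Fix a large $k$. Let $T$ be the sum in (\ref{lan}) without the boundedly many
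terms that involve coordinates outside $1,\dots,n$. Those terms tend to zero. By
(\ref{spec}), $\E T^2\to f_k$. Moreover $T\Longrightarrow N(0,f_k)$, by Theorem
2.2 of Peligrad and Utev (1997). That theorem gives asymptotic normality of
weighted sums of a bounded stationary sequence with mixing rate (C1), if the
weights have bounded Euclidean norm and vanishing maximum and the variance has a
positive limit. By (\ref{var}) and (\ref{spec}), $\partial_zT\to d_k$ in $L^2$.
Also $\|\partial_z^2T\|_\infty\le C\max|z_i|$. Hence, uniformly for bounded $t$,
\begin{equation}\label{shift}
\E|T(\eps+tz)-T(\eps)-td_k|\to0 .
\end{equation}

Put $\chi=B\tanh(T/B)$. Then $\E|\chi-T|\le\E T^2/B$, and
$2\E\partial_z\chi-\Var\chi$ tends to $2d_k-f_k=I_\mu-\delta_k$ when first $n$
and then $B$ tends to infinity. Apply (\ref{info}) to $\chi\pm s\varphi$, where
$s>0$ and $\|\varphi\|_\infty\le1$. In the same order of limits, and uniformly in
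$\varphi$,
\[
2s\,|\E\partial_z\varphi-\cov(\chi,\varphi)|\le\delta_k+s^2+o(1).
\]
Optimizing in $s$, we obtain
\begin{equation}\label{score}
\limsup_{n\to\infty}\sup_{\|\varphi\|_\infty\le1}
|\E\partial_z\varphi-\E\varphi T|\le\sqrt{\delta_k},
\end{equation}
where $\varphi\in\cS$ depends on $y_1,\dots,y_n$.

Let $H\ge0$ be a smooth function on the line with compact support. For $\varphi$
as in (\ref{score}) put
$\varphi^{(t)}=\varphi\,H(T)\exp(-tT+t^2I_\mu/2)$. Then
\[
\frac d{dt}\E\varphi^{(t)}(\eps+tz)=\E(\partial_z\varphi^{(t)})(\eps+tz)
-\E\varphi^{(t)}(\eps+tz)\bigl(T(\eps+tz)-tI_\mu\bigr).
\]
Apply (\ref{score}) to $\varphi^{(t)}(\cdot+tz)$ and use (\ref{shift}). For
$|t|\le|\theta|$ the derivative is at most
$C(\sqrt{\delta_k}+|d_k-I_\mu|)+o(1)$ in absolute value, where $C$ depends only
on $H$, $\theta$ and $I_\mu$. Integrate from $0$ to $\theta$ and take the
supremum over $\varphi$. This gives
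\[
\lim_{k\to\infty}\limsup_{n\to\infty}
\bigl\|H(T)\bigl(e^{-\theta T+\theta^2I_\mu/2}P_{\theta z}-P_0\bigr)\bigr\|=0 .
\]
The norm is at least $\E H(T)|e^{-\theta T+\theta^2I_\mu/2}L(\theta z)-1|$.
Since $H$ is arbitrary and the $f_k$ are bounded, (\ref{lan}) follows.

In particular, $\log L(\theta z)=\theta\Delta_n-\theta^2I_\mu/2+o_{\bf P}(1)$,
where $\Delta_n=\log L(z)+I_\mu/2\Longrightarrow N(0,I_\mu)$. This is local
asymptotic normality. By Le Cam's first lemma, $P_{\theta z}$ is contiguous to
$P_0$.

\medskip
{\bf Step 2.} We check (\ref{info}) for $z=n^{-1/2}(1,\dots,1)$. Here $\mu$ is
the unit mass at zero, and $I_\mu=I$. Let $l=[\sqrt n]$, and let $\varphi$
depend on $y_1,\dots,y_n$. Split $\sum_{i=1}^N\varphi_i$ into $n+l$ sums
according to the residue of $i$ modulo $n+l$. Within each sum, the terms depend
on blocks at distances greater than $l$. Minkowski's inequality gives
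\[
f_\varphi(0)=\lim_{N\to\infty}\frac1N\Var\sum_{i=1}^N\varphi_i
\le(n+l)\Bigl(\Var\varphi+8\|\varphi\|_\infty^2\sum_{j>l}\beta(j)\Bigr).
\]
The definition of $I$, applied to $\varphi/\sqrt n$, says that
$2\E\partial_z\varphi-f_\varphi(0)/n\le I$. These two inequalities imply
(\ref{info}). So (\ref{lan}) holds for constant shifts.

\medskip
{\bf Step 3.} Let $P$, $P^-$ and $P^+$ be the laws of $\eps$,
$(\eps_i)_{i\le0}$ and $(\eps_i)_{i\ge1}$. We show that
\begin{equation}\label{ac}
P\ll P^-\otimes P^+ .
\end{equation}
Fix $l\ge1$. Let $P^{\rm out}$ be the law of the coordinates outside
$1,\dots,l$, let $P^{>l}$ be the law of $(\eps_i)_{i>l}$, and let Leb be Lebesgue
measure on the coordinates $1,\dots,l$. Adding to these coordinates a small
independent vector with a density produces a law that is absolutely continuous
with respect to $P^{\rm out}\otimes{\rm Leb}$. By (\ref{tv}), such laws converge
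to $P$ in total variation. Hence $P\ll P^{\rm out}\otimes{\rm Leb}$. In
particular, $P^+$ has a density $q$ with respect to ${\rm Leb}\otimes P^{>l}$.

Let $N$ be a null set for $P^-\otimes P^+$. Then $N\cap\{q>0\}$ is a null set for
$P^-\otimes{\rm Leb}\otimes P^{>l}$. Its sections in the coordinates
$1,\dots,l$ are therefore Lebesgue null, unless the other coordinates lie in a
certain $P^-\otimes P^{>l}$-null set $N'$. Since $P\{q=0\}=0$, we get
$P(N)\le P^{\rm out}(N')\le\beta(l+1)$. Letting $l\to\infty$ proves (\ref{ac}).

\medskip
{\bf Step 4.} Take two adjacent intervals of indices whose lengths tend to
infinity, and a shift $z$ on their union with $\max|z_i|\to0$. Let $L'$, $L''$
and $L$ be the likelihood ratios on the two intervals and on the union. Suppose
that on each interval the shifted law is contiguous to the unshifted one. We
prove that
\begin{equation}\label{glue}
L=L'L''+o_{\bf P}(1).
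\end{equation}

By stationarity we may place the junction between $0$ and $1$. Let $P_z$ be the
shifted law on the union, and $\nu_z$ the product of its marginals on the two
intervals. Fix $\eta>0$. By (\ref{ac}), there is $\rho\in\cS$ with
$\|P-\rho\,(P^-\otimes P^+)\|\le\eta$. For large $n$, the function $\rho$ depends
only on coordinates in the union. Then $\|P_0-\rho\nu_0\|\le\eta$ and, after
translation, $\|P_z-\rho(\cdot-z)\nu_z\|\le\eta$. Now
$\|\rho(\cdot-z)-\rho\|_\infty\to0$. By contiguity the singular parts vanish in
the limit, so $\|\nu_z-L'L''\nu_0\|\to0$. Thus, for every $B$,
\[
\|{\bf 1}\{L'L''\le B\}(P_z-L'L''P_0)\|\le(B+1)\eta+o(1).
\]
As $\eta$ is arbitrary, $\E|L-L'L''|{\bf 1}\{L'L''\le B\}\to0$. Both $L'$ and
$L''$ have mean at most $1$, so their product is tight. This proves (\ref{glue}).

\medskip
{\bf Step 5.} Let $\psi^k$ be maximizing for the unit mass at zero. We claim
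that, for $z$ with profile $g$,
\begin{equation}\label{prof}
\log L(z)\approx\sum_iz_i(\psi^k_i)^0-I\|g\|_2^2/2 .
\end{equation}
First cut $1,\dots,n$ into a fixed number of intervals of nearly equal lengths
$n_j$, and let $z$ equal $\theta_j/\sqrt{n_j}$ on the $j$th interval. Step 2
gives the expansion on each interval, and (\ref{glue}) joins the intervals one at
a time. At each stage, the expansion already obtained and (\ref{joint}) provide
the contiguity needed for the next one.

In general, take such a vector $\overline z$ with a step profile $\overline g$
close to $g$. By (\ref{tv}) and (\ref{spec}),
\begin{gather*}
\limsup_n\E|L(z)-L(\overline z)|\le\sqrt J\,\|g-\overline g\|_2,\\
\Var\sum_i(z_i-\overline z_i)\psi_i^k\to f_k\|g-\overline g\|_2^2 .
\end{gather*}
Letting $\overline g\to g$ proves (\ref{prof}). With (\ref{df}) and
(\ref{joint}), this proves (a).

The parameters $(a-\theta\overline X/\sqrt S,\ b+\theta/\sqrt S)$ correspond to
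the shift $\theta c$. By (\ref{prof}), this family is locally asymptotically
normal with information $I$. The inequality in (b) is then the local asymptotic
minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). The law of
$b_n^*-b$ does not depend on $(a,b)$, so Theorem 1 gives equality.

By (\ref{close}), (\ref{kolm}) and (\ref{prof}), the convergence in (a) is joint
with (\ref{inv}), with the same $W$. By Le Cam's third lemma, under the
alternative $W$ acquires the drift $\sqrt I\int_0^tg$. Now (\ref{bridge}) gives
the limit in (c).

Finally, (a) says that the experiments indexed by profiles converge to the
observation of $W(t)+\sqrt I\int_0^tg$, $0\le t\le1$. A pointwise limit of power
functions is therefore the power function of a test $\tau$ in this experiment
(van der Vaart, 1998, Theorem 15.1). By invariance, its values at $g$ and
$g^\perp$ coincide. The observation splits into two independent parts: the limit
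process in (c), whose law depends only on $g^\perp$, and the integrals of $1$ and
$g_F$. Average $\tau$ over the standard normal law of the second part. The
resulting test uses the first part alone, and its power at $g$ is the power of
$\tau$ at $g^\perp$. This proves Theorem 2.

\section{Proof of Theorem 3}

We first obtain local asymptotic normality, and then compare (\ref{est}) with the
lower bound that it implies. The matrix $\cI$ is finite and positive definite,
because $I(\omega)$ is bounded and bounded away from zero.

\medskip
{\bf Step 1.} Let $|u|=1$ and $z_i=c_i^Tu$. In case (i) the assertion follows
from (\ref{prof}). In the other cases we check (\ref{info}).

Let $\varphi\in\cS$. For $\psi=s\varphi_0+t\varphi_1$ we have
$Q_\psi(\omega)=2\,{\rm Re}(wd_\varphi(\omega))-|w|^2f_\varphi(\omega)$, where
$w=s+te^{-\ii\omega}$. If $\omega\ne0,\pi$, then $w$ can be any complex number.
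Otherwise $d_\varphi(\omega)$ is real. In both cases
$|d_\varphi(\omega)|^2\le I(\omega)f_\varphi(\omega)$. Parseval's identity and
the Cauchy--Schwarz inequality now give
\[
(\E\partial_z\varphi)^2\le\Var\varphi\int I(\omega)\,\mu_z(d\omega).
\]
So (\ref{info}) holds as soon as
\begin{equation}\label{conv}
\int I(\omega)\,\mu_z(d\omega)\to u^T\cI u .
\end{equation}
In case (iii) this follows from the weak convergence of $\mu_z$ to $\mu^u$.

In case (ii) let $\Gamma$ be the covariance matrix of $x_1$, and put
$z_i'=u^T\Gamma^{-1/2}(x_i-\E x_1)/\sqrt n$ for $1\le i\le n$. By the ergodic
theorem, $|z-z'|\to0$ almost surely. By (\ref{bdd}) it suffices to prove
(\ref{conv}) for $z'$. The density of $\E\mu_{z'}$ is a Fej\'er mean of the
density of $\mu^u$, and so converges to it in $L^1$. Hence the expectation of
$\int I(\omega)\,\mu_{z'}(d\omega)$ tends to $u^T\cI u$. By lower semicontinuity,
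the lower limit of this nonnegative integral is at least $u^T\cI u$ almost
surely. These two facts give (\ref{conv}) in probability. Both sides of
(\ref{conv}) are quadratic forms in $u$. So every subsequence has a further
subsequence along which, almost surely, (\ref{conv}) holds for all $u$. It is
enough to argue along such subsequences, conditionally on the regressors.

\medskip
{\bf Step 2.} We have $w^TDu=\E\partial_z(w^TU)$, so (C2) and (\ref{max}) give
$I_n\le J\,{\rm Id}$. By (\ref{est}), every subsequence has a further subsequence
along which $I_n\to I_\infty$ and $S^{1/2}(b_n^*-b)\Longrightarrow\Xi$. By
(\ref{sup}) and (\ref{low}), $I_\infty\ge\cI$. By (\ref{est}), $\Xi$ is centered
and its covariance matrix is at most $I_\infty^{-1}\le\cI^{-1}$.

The law of $b_n^*-b$ does not depend on $(a,b)$, so the estimator is regular. Fix
$v\ne0$, and apply the convolution theorem (van der Vaart and Wellner, 1996,
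Theorem 3.11.2) to the family of Step 1 in the direction $\cI^{-1}v$. It says
that the law of $v^T\Xi$ is the convolution of $N(0,v^T\cI^{-1}v)$ with another
law. The mean and the variance of $v^T\Xi$ force that law to be the unit mass at
zero. Hence $\Xi\sim N(0,\cI^{-1})$ and $I_\infty=\cI$. Since
$\widehat I-I_n$ is negligible, Theorem 3 is proved.

\section{Proof of Theorem 4}

Given the chain, the $\eps_i$ are independent. The transition probabilities over
$k$ steps equal $\pi_v(1+O(\varrho^k))$ for some $\varrho<1$. Hence
$\beta(k)=O(\varrho^k)$, and square integrable functions of blocks at distance
$k$ have correlation $O(\varrho^k)$. So (C1) holds, and
\begin{equation}\label{rho}
\sup_\omega f_\psi(\omega)\le Cl\,\E\psi^2
\end{equation}
for every square integrable $\psi$ that depends on $l$ consecutive coordinates.
The three steps prove the three assertions.

\medskip
{\bf Step 1.} By (\ref{rho}) and the truncation $B\tanh(y_0/B)$, the inequality
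$Q_\psi(0)\le I$ extends to $\psi=y_0/\sigma^2+t\varphi$ with $\varphi\in\cS$.
The $\eps_i$ are uncorrelated, so $t=0$ gives $I\ge1/\sigma^2$.

If equality holds, the derivative of $Q_\psi(0)$ at $t=0$ vanishes. Let $\varphi$
depend on $y_1,\dots,y_k$. Since the regimes are centered,
$\cov(\eps_j,\varphi)=0$ for $j$ outside $1,\dots,k$. We obtain
\[
\sigma^2\sum_{j=1}^k\E\partial_j\varphi=\sum_{j=1}^k\E\eps_j\varphi .
\]
Take $\varphi=e^{\ii t\cdot y}$, $t\in\mathbb R^k$. The identity says that
$H_k(t)=e^{\sigma^2|t|^2/2}\E e^{\ii t\cdot\eps}$ is constant in the direction
$(1,\dots,1)$. Hence $H_k(t)=H_{k-1}(t_1-t_k,\dots,t_{k-1}-t_k)$, and $H_k=1$ by
induction. So the noise is i.i.d.\ normal. Conversely, such noise satisfies (C2)
with $J=1/\sigma^2$, and then $I\le1/\sigma^2$ by (\ref{bdd}).

If $\sigma_v=0$, take $\psi=\tanh(By_0)$. Then $Q_\psi(0)\ge2\pi_vB-C$ for every
$B>0$, so $I=\infty$.

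\medskip
{\bf Step 2.} Put $\ell_i=-(q_{V_i}'/q_{V_i})(\eps_i)$. Given the chain, these
variables are independent and centered. So they are orthogonal, and
$\E\ell_i^2=\sum\pi_vJ_v$. Integration by parts gives
$\E\partial_i\psi=\E\psi\ell_i$, and (C2) is Bessel's inequality.

\medskip
{\bf Step 3.} We have $s_i=\E(\ell_i|\eps)$ and $\E\partial_i\psi=\E\psi s_i$.
Write $s=s_0$. If the covariances of $\{s_i\}$ are absolutely summable, it follows
that $Q_\psi=f_s-f_{s-\psi}$. So it suffices to prove this summability and to find
$\psi\in\cS$ for which $\sup_\omega f_{s-\psi}(\omega)$ is arbitrarily small.

Suppose that all $q_v$ are even. Changing the sign of one $\eps_j$ preserves the
joint law of the chain and the noise. Hence $s$ is odd in $\eps_0$ and even in
every other coordinate. It can be approximated in $L^2$ by functions $\psi\in\cS$
with the same symmetries. The shifts of a function with these symmetries are
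orthogonal. Therefore $f_s=\E s^2$ and $f_{s-\psi}=\E(s-\psi)^2$, as required.

Suppose instead that all transition probabilities are positive. Given
$\eps_{-k},\dots,\eps_k$ and $V_{\pm(k+1)}$, the probability of $V_0=v$ is
proportional to $\alpha^-(v)q_v(\eps_0)\alpha^+(v)$. The positive vectors
$\alpha^\pm$ are obtained from the boundary states by multiplying alternately by
the transition matrix and by nonnegative diagonal matrices. In Hilbert's
projective metric, a positive matrix is a strict contraction with bounded image
(Birkhoff, 1957), and diagonal matrices do not expand distances. So a change of
the boundary states multiplies this probability by $1+O(\varrho^k)$, for some
$\varrho<1$ and uniformly in the noise. Averaging over the boundary states, we
find that $s^{(k)}=\E(\ell_0|\eps_{-k},\dots,\eps_k)$ satisfies
\[
|s-s^{(k)}|\le C\varrho^k\,\E(|\ell_0|\,|\,\eps).
\]
Thus the covariances of $\{s_i\}$ decrease geometrically. Applying (\ref{rho}) to
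the differences $s^{(j+1)}-s^{(j)}$, we get
\[
\sup_\omega f_{s-s^{(k)}}(\omega)^{1/2}\le C\sum_{j\ge k}\sqrt j\,\varrho^j\to0 .
\]
It remains to approximate $s^{(k)}$ in $L^2$ by a function from $\cS$ of the same
coordinates and to use (\ref{rho}) once more. Theorem 4 is proved.

\bigskip
\footnotesize

{\sc Bickel, P. J.}, 1982. On adaptive estimation. Ann. Statist. 10, 647--671.

{\sc Bickel, P. J., Ritov, Y.}, 1996. Inference in hidden Markov models I: Local
asymptotic normality in the stationary case. Bernoulli 2, 199--228.

{\sc Birkhoff, G.}, 1957. Extensions of Jentzsch's theorem. Trans. Amer. Math.
Soc. 85, 219--227.

{\sc Chebunin, M., Kovalevskii, A.}, 2020. Asymptotics of sums of regression
residuals under multiple ordering of regressors. arXiv:2012.15526.

{\sc Doukhan, P., Massart, P., Rio, E.}, 1994. The functional central limit
theorem for strongly mixing processes. Ann. Inst. H. Poincar\'e Probab. Statist.
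30, 63--82.

{\sc Drost, F. C., Klaassen, C. A. J., Werker, B. J. M.}, 1997. Adaptive
estimation in time-series models. Ann. Statist. 25, 786--817.

{\sc Feuerverger, A.}, 1990. An efficiency result for the empirical
characteristic function in stationary time-series models. Canad. J. Statist. 18,
155--161.

{\sc Grenander, U.}, 1954. On the estimation of regression coefficients in the
case of an autocorrelated disturbance. Ann. Math. Statist. 25, 252--272.

{\sc Hannan, E. J.}, 1963. Regression for time series. In: Time Series Analysis
(M. Rosenblatt, ed.). New York: Wiley, 17--37.

{\sc Hansen, L. P.}, 1982. Large sample properties of generalized method of
moments estimators. Econometrica 50, 1029--1054.

{\sc Huber, P. J.}, 1964. Robust estimation of a location parameter. Ann. Math.
Statist. 35, 73--101.

{\sc Kovalevskii, A.}, 2019. Asymptotics of an empirical bridge of regression on
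induced order statistics. arXiv:1901.03920.

{\sc Kovalevskii, A., Shatalin, E.}, 2014. A limit process for a sequence of
partial sums of residuals of a simple regression against order statistics with
Markov-modulated noise. arXiv:1403.4332.

{\sc Kreiss, J.-P.}, 1987. On adaptive estimation in stationary ARMA processes.
Ann. Statist. 15, 112--133.

{\sc Linton, O.}, 1993. Adaptive estimation in ARCH models. Econometric Theory 9,
539--569.

{\sc MacNeill, I. B.}, 1978. Limit processes for sequences of partial sums of
regression residuals. Ann. Probab. 6, 695--698.

{\sc Moss, D., Rousseau, J.}, 2022. Efficient Bayesian estimation and use of cut
posterior in semiparametric hidden Markov models. arXiv:2203.06081.

{\sc Newey, W. K.}, 1988. Adaptive estimation of regression models via moment
restrictions. J. Econometrics 38, 301--339.

{\sc Peligrad, M., Utev, S.}, 1997. Central limit theorem for linear processes.
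Ann. Probab. 25, 443--456.

{\sc Robinson, P. M.}, 2005. Efficiency improvements in inference on stationary
and nonstationary fractional time series. Ann. Statist. 33, 1800--1842.

{\sc Steigerwald, D. G.}, 1992. Adaptive estimation in time series regression
models. J. Econometrics 54, 251--275.

{\sc Stein, C.}, 1956. Efficient nonparametric testing and estimation. Proc.
Third Berkeley Symp. Math. Statist. Probab. 1, 187--195.

{\sc Stone, C. J.}, 1975. Adaptive maximum likelihood estimators of a location
parameter. Ann. Statist. 3, 267--284.

{\sc Stute, W.}, 1997. Nonparametric model checks for regression. Ann. Statist.
25, 613--641.

{\sc van der Vaart, A. W.}, 1998. Asymptotic Statistics. Cambridge: Cambridge
University Press.

{\sc van der Vaart, A. W., Wellner, J. A.}, 1996. Weak Convergence and Empirical
Processes. New York: Springer.

\end{document}
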